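# Minimax rates for smooth integral functionals of a density and its derivatives, with or without a boundary

Claude

*Autonomous unpublished manuscript*

We study the estimation of $T(f)=\int_S\phi(x,(\partial^\alpha f(x))_{|\alpha|\le k})\,dx$ for a density $f$ of known Hölder smoothness $s>k$. The support $S$ is a known $d$-dimensional torus, cube or smooth bounded domain, and $\phi$ is infinitely differentiable near the points where it is evaluated. Without boundary conditions on $f$ or non-degeneracy conditions on $\phi$, we construct an estimator with rate $n^{-\gamma}$, where $\gamma$ is read off the Euler–Lagrange expression and the boundary terms of $\phi$. This rate is minimax over large enough classes, provided that $T$ is not locally constant and that every point of the domain of $\phi$ is reached by a positive density. We have $\gamma=1/2$ exactly when the boundary terms vanish and $s\ge\rho+d/4$, where $\rho$ is the order of the Euler–Lagrange expression. When this inequality is strict, the estimator is efficient. Variations of any order can determine the rate: for $\int f\det D^2f$ on the torus there are $d+1$ regimes.

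*Keywords:* boundary effects; Euler–Lagrange expression; higher-order $U$-statistics; minimax rate; semi-parametric efficiency

## 1. Introduction

Suppose that we observe independent variables $X_1,\dots,X_n$ whose density $f$ lies in a Hölder ball of index $s>k$ on a $d$-dimensional compact set $S$. We want to estimate
$$T(f)=\int_S\phi\big(x,(\partial^\alpha f(x))_{|\alpha|\le k}\big)\,dx$$
for a smooth function $\phi$. Familiar examples are the Fisher information and the roughness functionals used in bandwidth selection.

After the early work of Levit (1978), the quadratic case was settled by Bickel and Ritov (1988); see also Donoho and Nussbaum (1990). Birgé and Massart (1995) obtained root-$n$ estimators for general $\phi$ and lower bounds for non-degenerate $\phi$, with some multivariate extensions. Our starting point is Theorem 2 of Laurent (1997), which concerns periodic densities in dimension one. It gives an efficient estimator if $s>2k+1/4$, and the rate $n^{-4(s-k)/(4s+1)}$ if $k\ge1$ and $s\le2k+1/4$.

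For $k=0$, the non-parametric rate was attained by Kerkyacharian and Picard (1996) and Tchetgen *et al.* (2008), and adaptation was studied by Mukherjee *et al.* (2015). Singh *et al.* (2018) treat multivariate quadratic functionals defined by Fourier weights. Chaubet and Divol (2025) develop a general scheme for regular functionals on manifolds without boundary. Singular integrands, as in Han *et al.* (2020), form a separate subject which we do not consider.

To our knowledge, two questions about smooth $\phi$ have remained unanswered.

The first is the rate without periodicity. Laurent (1997) observed that her theorem then fails, since $\int 2ff'$ depends only on the values of $f$ at the endpoints. Cheng (1997) proposed boundary-corrected estimators of integrated products of derivatives on an interval. Chen and Gao (2025) found the rate $n^{-s/(2s+d-m)}$ for integrals of a function over an $m$-dimensional submanifold, under additional smoothness requirements when the integral is nonlinear.

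The second is the rate for degenerate $\phi$. In dimension one, a degenerate integrand can be replaced locally by one of lower order. In higher dimensions there are subtler cancellations, such as those of Hessian determinants (see Ball *et al.* 1981), and the second variation need no longer determine the rate.

We answer both questions with one formula. Integration by parts writes the $p$th variation of $T$ as a sum of integrals over the faces $F$ of $S$, including $S$ itself. Let $N_{p,F}$ be the largest total number of derivatives in the integral over $F$ (Definition 2), and put
$$\gamma=\min\Big\{\frac12,\ \min_{p\ge1}\min_F\ \frac{p\,(ps-N_{p,F})}{p(2s+d)-\dim F}\Big\}.$$
For a torus, a cube or a smooth domain, for $\phi\in C^\infty$ and for every known $s>k$, Theorem 2 states the following.

(i) There is an estimator whose mean squared error is $O(n^{-2\gamma})$, uniformly over Hölder balls on which the arguments of $\phi$ stay in a compact part of its domain.

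(ii) No estimator has a better rate over large enough classes of this kind, if $T$ is not locally constant and every point of the domain of $\phi$ is reached by a positive density.

(iii) $\gamma=1/2$ if and only if the first variation has no boundary term and $s\ge\rho+d/4$, where $\rho\le2k$ is the order of the Euler–Lagrange expression. If moreover $s>\rho+d/4$, there is an efficient estimator.

Thus a non-degenerate functional with $k\ge1$, on a domain with boundary, has the rate
$$n^{-4(s-k)/(4s+d)}+n^{-(s-k+1)/(2s+1)}.$$
For $\int f\det D^2f$ on the two-dimensional torus, the root-$n$ threshold is $5/2$, whereas $2k+d/4=9/2$. For $s$ close to $2$, the rate for this functional is $n^{-3(3s-4)/(6s+4)}$ and comes from the third variation.

Like Birgé and Massart (1995) and Laurent (1996, 1997), we expand $T$ around a preliminary estimator. The use of higher-order $U$-statistics in which only some combinations of resolutions are kept goes back to Kerkyacharian and Picard (1996) and Robins *et al.* (2008). The new step is to order the factors of each term by resolution, to integrate by parts off the finest factor, and then to truncate separately on each face. The lower bound uses priors with matching moments, as in Lepski *et al.* (1999) and Cai and Low (2011), on perturbations placed along one face.

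Section 2 deals with the multilinear terms of the expansion. Section 3 contains the main theorem and examples. Proofs are in Section 4, and standard auxiliary facts are in the Appendix.

## 2. Estimation of multilinear terms

Fix integers $d\ge1$, $k\ge0$ and a real number $s>k$, and set
$$A=2s+d.$$
Positive constants $c,C$ never depend on $n$, on the resolution levels, or on the density within the class considered. Smooth means $C^\infty$, and $n$ is always taken large enough.

The set $S$ and its *faces* are one of the following:

- the torus $\mathbb R^d/\mathbb Z^d$, whose only face is $S$;
- the cube $[0,1]^d$, with its closed faces of dimensions $0,\dots,d$;
- the closure of a bounded domain of $\mathbb R^d$, $d\ge2$, with smooth boundary, whose faces are $S$ and $\partial S$.

A face $F$ has dimension $d_F$, and $\int_F$ refers to $d_F$-dimensional Hausdorff measure. For $\beta\in\mathbb N^{d-d_F}$, let $\partial_F^\beta$ be the derivative normal to $F$. On the cube it acts on the coordinates that are constant on $F$. On a smooth boundary with outer normal $\nu$, it is $(d/dt)^\beta h(x+t\nu(x))|_{t=0}$. For $F=S$ there is only $\beta=0$, and the operator is the identity.

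**Definition 1.** Let $\ell=\lceil s\rceil-1$. The norm $\|f\|_s$ is the sum of the supremum norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder seminorms of those of order $\ell$. If $S\subset\mathbb R^d$, we take the infimum over extensions of $f$ to $\mathbb R^d$. We write $\mathcal F_{s,L}$ for the set of densities on $S$ with $\|f\|_s\le L$.

**Lemma 1.** *There are kernels $\Pi_j(x,y)$ on $S\times S$, $j\ge0$, smooth in $x$, such that for each $\alpha$*
$$|\partial_x^\alpha\Pi_j(x,y)|\le C2^{j(d+|\alpha|)}\mathbf 1\{|x-y|\le C2^{-j}\},\tag{2.1}$$
*and $\int_S\Pi_j(x,y)\,dx=1$ whenever $\operatorname{dist}(y,\partial S)\ge C2^{-j}$. For $f\in\mathcal F_{s,L}$, the function $\Pi_jf=\int_S\Pi_j(\cdot,y)f(y)\,dy$ satisfies*
$$\|\partial^\alpha\Pi_jf-f_\alpha\|_\infty\le C2^{j(|\alpha|-s)},\tag{2.2}$$
*where $f_\alpha=\partial^\alpha f$ if $|\alpha|<s$ and $f_\alpha=0$ otherwise.*

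In this section, $j_0$ is an integer and $g$ is a non-random smooth function such that
$$n^{1/(2A)}\le2^{j_0}\le n^{1/A},\qquad\|\partial^\alpha(g-\Pi_{j_0}f)\|_\infty\le2^{j_0(|\alpha|-s)}\quad(|\alpha|\le2k).\tag{2.3}$$
Put $H_{j_0}(x,y)=\Pi_{j_0}(x,y)-g(x)$ and $H_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$. Let $h_j(x)=\mathbb EH_j(x,X_1)$. By (2.2) and (2.3),
$$\|\partial^\alpha h_j\|_\infty\le C2^{j(|\alpha|-s)}\quad(|\alpha|\le2k),\qquad f-g=\sum_{j\ge j_0}h_j\ \text{ in }C^k(S).\tag{2.4}$$

A *word* of length $p$ on $F$ is a sequence $w=(\alpha_1,\dots,\alpha_p)$ with $\alpha_1\in\mathbb N^{d-d_F}$, $|\alpha_1|\le k$, and $\alpha_i\in\mathbb N^d$, $|\alpha_i|\le2k$ for $i\ge2$. Its weight is $|w|=\sum_i|\alpha_i|$. The symbol $\partial^{\alpha_1}$ always means $\partial_F^{\alpha_1}$.

Let $\mathbf j$ range over the integer sequences $j_1\ge\dots\ge j_p\ge j_0$. Set $j_{p+1}=0$, and let $\mathbf j!$ be the product of the factorials of the multiplicities in $(j_1,\dots,j_p)$. Given a word $w$ and a bounded function $W$ on $F$, we wish to estimate
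$$\Theta_w(W)=\sum_{\mathbf j}\frac{\theta_{\mathbf j}}{\mathbf j!},\qquad\theta_{\mathbf j}=\int_FW\prod_{i=1}^p\partial^{\alpha_i}h_{j_i}.\tag{2.5}$$
An unbiased estimator of $\theta_{\mathbf j}$ is
$$\hat\theta_{\mathbf j}=\frac{(n-p)!}{n!}\sum_{l_1,\dots,l_p\text{ distinct}}\int_FW(x)\prod_{i=1}^p\partial_x^{\alpha_i}H_{j_i}(x,X_{l_i})\,dx.$$
To decide which terms to keep, fix $\omega\in\{1,\log n\}$ and define
$$R_r(\mathbf j)=n^{-r}2^{A(j_1+\dots+j_r)-d_Fj_1},\qquad\mathcal J=\{\mathbf j:\ R_r(\mathbf j)\le\omega\text{ for }r=1,\dots,p\}.\tag{2.6}$$
The condition on $R_1$ shows that $\mathcal J$ has $O(\log^pn)$ elements. Our estimator is
$$\hat\Theta_w(W)=\sum_{\mathbf j\in\mathcal J}\hat\theta_{\mathbf j}/\mathbf j!.\tag{2.7}$$

**Theorem 1.** *Let $f\in\mathcal F_{s,L}$ and assume (2.3). Suppose that, for fixed numbers $B,\sigma_1,\dots,\sigma_p$ and all $\mathbf j$,*
$$\|W\|_\infty\prod_{i=1}^p2^{j_i(|\alpha_i|-s)}\le B\,b(\mathbf j),\qquad b(\mathbf j)=\prod_{q=1}^p2^{-\sigma_q(j_q-j_{q+1})}.\tag{2.8}$$
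*Suppose also that, for some $0<\eta\le1/2$,*
$$\sigma_q\ge\eta(A-d_F/q)\qquad(1\le q\le p),\tag{2.9}$$
*with strict inequality for $q\ge2$ if $d_F=0$. Write $\Delta=\hat\Theta_w(W)-\Theta_w(W)$. The following bounds are uniform in $f,g,j_0$ and $W$.*

(i) *If $\eta<1/2$ and $\omega=1$, then $\mathbb E\Delta^2\le Cn^{-2\eta}$.*

(ii) *Let $\eta=1/2$ and $F=S$. Put $Z=0$ if $p\ge2$. If $p=1$, put*
$$Z=\frac1n\sum_{l=1}^n\Big(\zeta(X_l)-\int_S\zeta f\Big),\qquad\zeta(y)=\int_SW(x)\Pi_{j^*}(x,y)\,dx,\qquad j^*=\max\mathcal J.\tag{2.10}$$
*If $\omega=1$, then $\mathbb E(\Delta-Z)^2\le C/n$. If $\omega=\log n$ and (2.9) is strict for $q\ge2$, then $\mathbb E(\Delta-Z)^2=o(1/n)$.*

**Comment.** The quantity $R_r$ is the ratio of our bound on the variance of the $r$th Hoeffding component of $\hat\theta_{\mathbf j}$ to our bound on $\theta_{\mathbf j}^2$. A term is therefore kept when estimating it is less costly than ignoring it. The rule depends on the face.

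## 3. Estimation of integral functionals

### 3.1. Main results

Write $J^lg(x)=(x,(\partial^\alpha g(x))_{|\alpha|\le l})$ for the jet of order $l$, and $(x,z)=(x,(z_\alpha))$ for the corresponding variables.

**Assumption A1.** The function $\phi$ is smooth on a relatively open subset $\Omega$ of $S\times\mathbb R^{\{\alpha:|\alpha|\le k\}}$.

Call $g\in C^k(S)$ *admissible* if $J^kg(S)\subset\Omega$, and then set $T(g)=\int_S\phi(J^kg)$. For a compact set $K\subset\Omega$, the model is
$$\mathcal F_{s,L}(K)=\{f\in\mathcal F_{s,L}:\ J^kf(S)\subset K\}.$$
The $p$th variation $T^{(p)}(g)[h_1,\dots,h_p]$ is the derivative $\partial_{t_1}\cdots\partial_{t_p}T(g+\sum t_ih_i)$ at $t=0$. It is symmetric. It is bounded by $C\prod\|h_i\|_{C^k}$ as long as the jet of $g$ stays in a fixed compact subset of $\Omega$.

We use Green's formula in the following form. For smooth $a$ and $h$,
$$\int_Sa\,\partial^\alpha h=\sum_F\sum_\beta\int_F(L^\alpha_{F,\beta}a)\,\partial_F^\beta h,\tag{3.1}$$
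where $L^\alpha_{F,\beta}$ is a linear differential operator with smooth coefficients on $F$, of order at most $|\alpha|-|\beta|-(d-d_F)$. It is zero when this number is negative, and $L^\alpha_{S,0}=(-\partial)^\alpha$. On the cube, (3.1) follows by integrating by parts in each coordinate. On a smooth domain, one applies the divergence theorem, splits the derivatives of $h$ on $\partial S$ into normal and tangential ones, and integrates the latter by parts.

Applying (3.1) to $a=\partial_{z_\alpha}\phi(J^kg)$ and using the chain rule, we get, for smooth admissible $g$,
$$T'(g)[h]=\sum_F\sum_\beta\int_F\mathcal E_{F,\beta}(J^{2k}g)\,\partial_F^\beta h.\tag{3.2}$$
The function $\mathcal E_{F,\beta}$ is defined on the set $\Omega_F$ of $2k$-jets with $x\in F$ whose part of order at most $k$ lies in $\Omega$. The function $\mathcal E=\mathcal E_{S,0}$ is the *Euler–Lagrange expression* of $\phi$. The other $\mathcal E_{F,\beta}$ are its *boundary terms*.

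Each $\mathcal E_{F,\beta}$ is a polynomial in the variables $z_\alpha$, $|\alpha|>k$, whose coefficients are smooth functions of the $k$-jet. Each of its monomials $\prod_iz_{\alpha_i}$ satisfies
$$\sum_i(|\alpha_i|-k)\le k-|\beta|-(d-d_F),\tag{3.3}$$
because one differentiation in $x$ raises the left-hand side by at most one.

For a word $w$ on $F$, let $\mathcal E_w=\partial_{z_{\alpha_2}}\cdots\partial_{z_{\alpha_p}}\mathcal E_{F,\alpha_1}$. Differentiating (3.2) gives, for smooth $h_1,\dots,h_p$,
$$T^{(p)}(g)[h_1,\dots,h_p]=\sum_F\ \sum_{w\text{ of length }p\text{ on }F}\ \int_F\mathcal E_w(J^{2k}g)\prod_{i=1}^p\partial^{\alpha_i}h_i.\tag{3.4}$$
This identity is local: it only requires $J^kg(x)\in\Omega$ near the supports of the $h_i$.

**Definition 2.** A word $w$ on $F$ is *active* if $\mathcal E_w$ is not identically zero on $\Omega_F$. Let $N_{p,F}$ be the largest weight of an active word of length $p$ on $F$, or $-\infty$ if there is none. Put
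$$e_{p,F}=ps-N_{p,F},\qquad\gamma_{p,F}=\frac{e_{p,F}}{A-d_F/p},\qquad\gamma=\min\Big\{\frac12,\ \min_{p,F}\gamma_{p,F}\Big\}.\tag{3.5}$$
The number $\rho=N_{2,S}$ is the order of the Euler–Lagrange expression.

Every initial segment of an active word is active. By (3.3),
$$N_{p,F}\le pk-(d-d_F).\tag{3.6}$$
Hence $e_{p,F}\ge p(s-k)$. It follows that $\gamma>0$ and that only finitely many $p$ matter in (3.5).

If $\rho<s$, then $\mathcal E$ involves only derivatives of order at most $\max(k,\rho)<s$. It can then be evaluated along any $f\in\mathcal F_{s,L}(K)$, and we write $\mathcal E[f]$ for the resulting function on $S$.

We now define the estimator. Let $n_1=\lfloor n/\log n\rfloor$ and $n_2=n-n_1$. Let $j_0$ be the largest integer with $2^{Aj_0}\le n/\log^3n$, and put
$$\hat f(x)=\frac1{n_1}\sum_{l=n_2+1}^n\Pi_{j_0}(x,X_l).$$

**Lemma 2.** *Let $\mathcal B_n$ be the event that $\|\partial^\alpha(\hat f-\Pi_{j_0}f)\|_\infty\le2^{j_0(|\alpha|-s)}$ for all $|\alpha|\le2k$. Then $\mathbb P(\mathcal B_n^c)\le Ce^{-c\log^2n}$ for all $f\in\mathcal F_{s,L}$.*

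Let $P$ be the smallest positive integer with $(P+1)(s-k)>\gamma A$. If $\hat f$ is not admissible, set $\hat T_n=0$. Otherwise let $\hat T_n$ be the projection on $[-n,n]$ of
$$T(\hat f)+\sum_F\ \sum_{w\text{ active on }F,\text{ of length}\le P}\hat\Theta_w\big(\mathcal E_w(J^{2k}\hat f)\big).\tag{3.7}$$
Here (2.7) is computed from $X_1,\dots,X_{n_2}$, with $g=\hat f$ and with $n_2$ in place of $n$.

The lower bound needs one more assumption. Let $\mathcal G$ be the set of smooth, strictly positive, admissible densities.

**Assumption A2.**

(a) Every point of $\Omega$ equals $J^kg(x)$ for some $g\in\mathcal G$ and $x\in S$.

(b) If $\gamma=1/2$, then $T'(g)[h]\ne0$ for some $g\in\mathcal G$ and some smooth $h$ with $\int_Sh=0$.

**Theorem 2.** *Let $S$ be a torus, a cube or a smooth domain as in Section 2, let $s>k$, and suppose that Assumption A1 holds. Let $\gamma$ be given by (3.5).*

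(i) *For every $L$ and every compact $K\subset\Omega$, the estimator with $\omega=1$ satisfies*
$$\sup_{f\in\mathcal F_{s,L}(K)}\mathbb E\big(\hat T_n-T(f)\big)^2\le Cn^{-2\gamma}.$$

(ii) *Under Assumption A2, there are $L_0$ and a compact $K_0\subset\Omega$ such that, for $L\ge L_0$ and $K\supset K_0$,*
$$\liminf_{n\to\infty}\ n^{2\gamma}\inf_{\tilde T_n}\sup_{f\in\mathcal F_{s,L}(K)}\mathbb E\big(\tilde T_n-T(f)\big)^2>0,$$
*where the infimum is over all estimators.*

(iii) *We have $\gamma=1/2$ if and only if all boundary terms vanish identically and $s\ge\rho+d/4$. If they vanish and $s>\rho+d/4$, then for every $L$ and $K$ the estimator with $\omega=\log n_2$ satisfies*
$$\sup_{f\in\mathcal F_{s,L}(K)}n\,\mathbb E\Big(\hat T_n-T(f)-\frac1n\sum_{l=1}^n\Big\{\mathcal E[f](X_l)-\int_S\mathcal E[f]f\Big\}\Big)^2\to0.\tag{3.8}$$
*In particular, $\sqrt n(\hat T_n-T(f))\to N(0,V(f))$ in law and $n\mathbb E(\hat T_n-T(f))^2\to V(f)$, where $V(f)=\operatorname{var}\mathcal E[f](X_1)$.*

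**Comments**

(1) At interior points of the model, $V(f)$ is the semi-parametric information bound; see the Appendix. On the circle it is the variance found by Laurent (1997).

(2) Infinite differentiability is not needed to recover her theorem. Let $S$ be a torus of any dimension, let $\phi\in C^{k+3}(\Omega)$, and suppose that $k\ge1$ or $s>d/4$. Then the same construction gives the exponent $\min\{1/2,4(s-k)/(4s+d)\}$, and gives (3.8) for $s>2k+d/4$. This is checked at the end of Section 4.2.

(3) Assumption A2(b) excludes locally constant functionals such as $\int f$. Assumption A2(a) ensures that $\gamma$ is not computed from values of $\phi$ that no density visits. It holds for $\Omega=\{z_0>0\}$. For positive densities it can always be arranged, by replacing $\Omega$ with $\bigcup_{g\in\mathcal G}J^kg(S)$. Smoothing and small local modifications of a density show that this set is open and contains the jets of every positive admissible density.

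(4) The estimator uses $s$, but not $L$ or $K$. We make no claim about adaptation to $s$, or about efficiency at $s=\rho+d/4$.

### 3.2. Examples

In the following corollaries, $n^{-\gamma}$ is attained under A1 and is the minimax rate under A1 and A2. The first one identifies the worst case among all integrands.

**Corollary 1.** *Let $k\ge1$. For every $\phi$ satisfying A1,*
$$\gamma\ge\min\Big\{\frac{4(s-k)}{4s+d},\ \frac{s-k+1}{2s+1}\Big\}.$$
*Equality holds if*
$$Q(x,z;\nu)=\sum_{|\alpha|=|\alpha'|=k}\partial_{z_\alpha}\partial_{z_{\alpha'}}\phi(x,z)\,\nu^{\alpha+\alpha'}\ne0$$
*for some $(x,z)\in\Omega$ with $x$ in a face of dimension $d-1$ and $\nu$ normal to that face at $x$.*

Consider the Fisher information $\int_S|\nabla f|^2/f$ of a density bounded away from zero on a cube or a smooth domain. Its minimax exponent is
$$\min\{4(s-1)/(4s+d),\ s/(2s+1)\}.$$
On an interval the regime changes at $s=(5+\sqrt{89})/8$, and the rate $n^{-1/2}$ is never reached.

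**Corollary 2.** *Let $S=[0,1]$. Let $\beta^*$ be the largest $\beta$ for which the boundary term $\mathcal E_{F,\beta}$ at one of the endpoints is not identically zero, or $-\infty$ if there is none. Then, for every $\phi$ satisfying A1,*
$$\gamma=\min\Big\{\frac12,\ \frac{4s-2\rho}{4s+1},\ \frac{s-\beta^*}{2s+1}\Big\}.$$

So only the first two variations matter in dimension one. This is false in every higher dimension.

**Corollary 3.** *Let $S$ be the torus of dimension $d\ge2$, let $T(f)=\int_Sf\det D^2f$ with $\Omega=\{z_0>0\}$, and let $s>2$. Then A1 and A2 hold, and*
$$\gamma=\min_{1\le p\le d+1}\frac{p\,(ps-2p+2)}{p(2s+d)-d}.$$
*Each $p\in\{1,\dots,d+1\}$ is the unique minimizer for a non-empty open set of values of $s$.*

For $d=2$, with $s_0=(11+\sqrt{217})/12\approx2.144$, this reads
$$\gamma=\begin{cases}\dfrac{3(3s-4)}{6s+4},&2<s\le s_0,\\[2mm]\dfrac{2s-2}{2s+1},&s_0\le s\le5/2,\\[2mm]1/2,&s\ge5/2.\end{cases}$$

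## 4. Proofs

### 4.1. Proof of Theorem 1

By (2.4) and (2.8), $|\theta_{\mathbf j}|\le Cb(\mathbf j)$. All $\sigma_q$ are positive, so the series (2.5) converges absolutely.

Write $H_j(x,y)=h_j(x)+\xi_j(x,y)$ and expand the product in $\hat\theta_{\mathbf j}$. This gives
$$\hat\theta_{\mathbf j}-\theta_{\mathbf j}=\sum_{\emptyset\ne I\subset\{1,\dots,p\}}U_{\mathbf j,I},$$
where $U_{\mathbf j,I}$ is the average, over ordered $|I|$-tuples of observations with distinct indices, of
$$\Phi_I\big((y_i)_{i\in I}\big)=\int_FW(x)\prod_{i\notin I}\partial^{\alpha_i}h_{j_i}(x)\prod_{i\in I}\partial_x^{\alpha_i}\xi_{j_i}(x,y_i)\,dx.$$

**Lemma 3.** *If $|I|=r$, then $\mathbb EU_{\mathbf j,I}^2\le Cb(\mathbf j)^2R_r(\mathbf j)$.*

*Proof.* The kernel $\Phi_I$ is centred in each argument. Terms built on different sets of observations are therefore orthogonal, and $\mathbb EU_{\mathbf j,I}^2\le Cn^{-r}\mathbb E\Phi_I^2$.

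The function $g$ cancels in $\xi_{j_0}$. Since $f$ is bounded, (2.1) gives, for all $j\ge j_0$,
$$\big|\mathbb E\,\partial^\alpha\xi_j(x,X_1)\,\partial^\alpha\xi_j(x',X_1)\big|\le C2^{2j|\alpha|}\big(2^{jd}\mathbf 1\{|x-x'|\le C2^{-j}\}+1\big).$$
The same holds for normal derivatives. The right-hand side is at most $C2^{j(2|\alpha|+d)}$, and its integral over $F\times F$ is at most $C2^{j(2|\alpha|+d-d_F)}$.

Write $\mathbb E\Phi_I^2$ as an integral over $F\times F$. Use the integral bound for the index $i_1=\min I$, the uniform bound for the other indices in $I$, and (2.4) outside $I$. With (2.8), we obtain
$$\mathbb E\Phi_I^2\le Cb(\mathbf j)^2\,2^{A\sum_{i\in I}j_i-d_Fj_{i_1}}.$$
As $A>d_F$ and $\mathbf j$ is non-increasing, the exponent is largest for $I=\{1,\dots,r\}$. ∎

The bias and the stochastic error will be controlled by
$$\Sigma_r=\sum_{\mathbf j}b(\mathbf j)\mathbf 1\{R_r>\omega\},\qquad\Sigma_r'=\sum_{\mathbf j}b(\mathbf j)R_r^{1/2}\mathbf 1\{R_r\le\omega\}.$$

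**Lemma 4.** *Fix $r\le p$ and $\tau>0$, and put $\delta_q=\sigma_q-\tau\{\min(q,r)A-d_F\}/r$. Suppose that $\delta_r\ge0$ and $\delta_q>0$ for $q\ne r$. Then $\Sigma_r\le Cn^{-\tau}\omega^{-\tau/r}$. If also $\tau<r/2$, then $\Sigma'_r\le Cn^{-\tau}\omega^{1/2}$.*

*Proof.* Use the variables $m_q=j_q-j_{q+1}\ge0$. Then
$$R_r=n^{-r}\prod_q2^{\{\min(q,r)A-d_F\}m_q},\qquad b=n^{-\tau}R_r^{-\tau/r}\prod_q2^{-\delta_qm_q}.$$
Fix the $m_q$ with $q\ne r$. As $m_r$ varies, $R_r$ runs through a geometric progression with ratio $2^{rA-d_F}>1$. The sum of $R_r^{-\tau/r}$ over $R_r>\omega$ is thus at most $C\omega^{-\tau/r}$. If $\tau<r/2$, the sum of $R_r^{1/2-\tau/r}$ over $R_r\le\omega$ is at most $C\omega^{1/2}$. The remaining sum of $\prod_{q\ne r}2^{-\delta_qm_q}$ is finite. ∎

The conditions on the $\delta_q$ hold with $\tau=\eta$ for every $r$. For $q\le r$, (2.9) gives
$$\delta_q\ge\eta(qA-d_F)(1/q-1/r).$$
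For $q>r$, it gives $\delta_q\ge\eta d_F(1/r-1/q)$, with strict inequality if $d_F=0$.

Let $Z'$ be the sum of $U_{\mathbf j,I}/\mathbf j!$ over $\mathbf j\in\mathcal J$ and $|I|=1$. Every $\mathbf j\notin\mathcal J$ has $R_r>\omega$ for some $r$. Lemma 3 and Minkowski's inequality in $L^2(\mathbb P)$ therefore give
$$\|\Delta-Z'\|_2\le C\sum_{r=1}^p\Sigma_r+C\sum_{r=2}^p\Sigma'_r,\qquad\|Z'\|_2\le C\sum_{\mathbf j\in\mathcal J}b\,R_1^{1/2}\le C\Sigma'_1.\tag{4.1}$$
If $\eta<1/2$ and $\omega=1$, Lemma 4 bounds all these sums by $Cn^{-\eta}$. This proves (i).

Now let $\eta=1/2$ and $F=S$. Then $\sigma_1\ge s$, and $\sigma_q\ge s+d/4$ for $q\ge2$. If $\omega=1$, Lemma 4 still gives $\|\Delta-Z'\|_2\le Cn^{-1/2}$.

Suppose that $\omega=\log n$ and that (2.9) is strict for $q\ge2$. Lemma 4 gives $\Sigma_1\le C(n\log n)^{-1/2}$. Choose $\tau\in(1/2,1)$ such that $\sigma_q\ge\tau(A-d/q)$ for $2\le q\le p$. For $r\ge2$, Lemma 4 applies with this $\tau$: we have $\delta_1\ge s-2s\tau/r>0$, and the other $\delta_q$ are handled as before. Hence $\|\Delta-Z'\|_2=o(n^{-1/2})$.

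It remains to compare $Z'$ with $Z$, for either value of $\omega$. If $p=1$, then $\mathcal J=\{j_0,\dots,j^*\}$, the kernels $H_j$ telescope, and $Z'=Z$. If $p\ge2$, then $b\le2^{-sj_1-dj_2/4}$ and $R_1=2^{2sj_1}/n$. By (4.1) and (2.3),
$$\|Z'\|_2\le Cn^{-1/2}2^{-dj_0/4}\log^pn=o(n^{-1/2}).$$
This proves (ii). ∎

### 4.2. Proof of Theorem 2: upper bounds and efficiency

Call $(p,F)$ *critical* if $\gamma_{p,F}=\gamma$. By (3.5), every $q\ge1$ and every face $G$ satisfy
$$e_{q,G}+d_G\ge\gamma A+d_G(1-\gamma/q),\tag{4.2}$$
with equality exactly for the critical pairs.

For $\psi\in C_c^\infty(\mathbb R^d)$, write $\psi^{x,\varepsilon}=\varepsilon^s\psi((\cdot-x)/\varepsilon)$. The next lemma serves in both the upper and the lower bound.

**Lemma 5.** *Let $(p,F)$ be critical.*

(a) *There are a point $(x_0,z)\in\Omega_F$, with $x_0$ in no smaller face, and a non-zero symmetric $p$-linear form $\Lambda$ on $C_c^\infty(\mathbb R^d)$ with the following property. For every smooth $g$ with $J^{2k}g(x_0)=(x_0,z)$,*
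$$\varepsilon^{-e_{p,F}-d_F}\,T^{(p)}(g)[\psi_1^{x,\varepsilon},\dots,\psi_p^{x,\varepsilon}]\to\Lambda[\psi_1,\dots,\psi_p]\tag{4.3}$$
*as $\varepsilon\to0$ and $x\to x_0$ in $F$.*

(b) *If $d_F=0$, then $p=1$.*

*Proof.* Take an active word $w^*=(\alpha_1^*,\dots,\alpha_p^*)$ of weight $N_{p,F}$, and a point $(x_0,z)$ where $\mathcal E_{w^*}\ne0$. By continuity we may take $x_0$ in no smaller face. Only faces $G\supset F$ then meet a small neighbourhood of $x_0$.

In (3.4), such a face contributes $O(\varepsilon^{e_{p,G}+d_G})$. For $G\ne F$, this is $o(\varepsilon^{e_{p,F}+d_F})$ by (4.2). Rescaling the integral over $F$ gives (4.3), with
$$\Lambda[\psi_1,\dots,\psi_p]=\sum_{|w|=N_{p,F}}\mathcal E_w(x_0,z)\int_Y\prod_{i=1}^p\partial^{\alpha_i}\psi_i.\tag{4.4}$$
Here $Y$ is the tangent space of $F$ at $x_0$, the sum is over words of length $p$ on $F$, and $\partial^{\alpha_1}$ is normal to $Y$. The form $\Lambda$ is symmetric, as a limit of symmetric forms.

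To see that $\Lambda\ne0$, take $\psi_i(y)=y^{\alpha_i^*}/\alpha_i^*!$ near $0$ for $i\ge2$. Write $y=(y',y'')\in Y\times Y^\perp$. Then (4.4) equals
$$\sum_\beta\int_Ya_\beta(y')\,\partial_{y''}^\beta\psi_1(y',0)\,dy',$$
where the $a_\beta$ are smooth and $a_{\alpha_1^*}(0)=\mathcal E_{w^*}(x_0,z)\ne0$. Choose $\psi_1=\chi(y')(y'')^{\alpha_1^*}/\alpha_1^*!$ near $Y$, with a non-zero $\chi\ge0$ concentrated near $0$. The value obtained is $\int_Ya_{\alpha_1^*}\chi\ne0$. This proves (a).

Suppose that $d_F=0$ and $p\ge2$. By (4.4), $\Lambda$ depends on its first argument only through derivatives of order at most $k$ at $0$. By symmetry, the same is true of its last argument. Since the value just computed is non-zero, $|\alpha_p^*|\le k$. Deleting the last letter of $w^*$ leaves an active word, so
$$e_{p-1,F}\le e_{p,F}-(s-k)<\gamma A.$$
This contradicts (4.2). ∎

*The expansion.* The estimator is bounded by $n$, and $T$ is bounded on the model. By Lemma 2, the event $\mathcal B_n^c$ contributes $o(1/n)$ to the mean squares in (i) and (3.8). Projection on $[-n,n]$ does not increase the distance to any point of that interval. It therefore suffices to study (3.7) on $\mathcal B_n$, conditionally on the last $n_1$ observations. Condition (2.3) then holds with $g=\hat f$ and sample size $n_2$.

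By (2.2), on $\mathcal B_n$,
$$\|\hat f-f\|_{C^k}\le C2^{-j_0(s-k)},\qquad\|\partial^\alpha\hat f\|_\infty\le C\max\{1,2^{j_0(|\alpha|-s)}\}\quad(|\alpha|\le2k).\tag{4.5}$$
So the jets of all functions on the segment from $\hat f$ to $f$ lie in a fixed compact subset of $\Omega$. Taylor's formula and the choice of $P$ give
$$T(f)=T(\hat f)+\sum_{p=1}^P\frac1{p!}T^{(p)}(\hat f)[f-\hat f,\dots,f-\hat f]+\Gamma_n,$$
where $|\Gamma_n|\le C2^{-j_0(P+1)(s-k)}=o(n^{-\gamma})$.

Insert $f-\hat f=\sum h_j$, which converges absolutely in $C^k$. By symmetry, the term of order $p$ equals
$$\sum_{\mathbf j}T^{(p)}(\hat f)[h_{j_1},\dots,h_{j_p}]/\mathbf j!,$$
with the finest level in first position. Applying (3.4) to each summand, we obtain
$$T(f)=T(\hat f)+\sum_F\ \sum_{w\text{ active on }F,\text{ of length}\le P}\Theta_w\big(\mathcal E_w(J^{2k}\hat f)\big)+\Gamma_n.\tag{4.6}$$
The rearrangement is justified by the bound (2.8), which we now prove.

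*The hypotheses of Theorem 1.* Fix an active word $w$ of length $p$ on $F$, and put
$$W=\mathcal E_w(J^{2k}\hat f),\qquad\sigma_q=\min_{q'\ge q}e_{q',F}\quad(1\le q\le p).$$
The numbers $\sigma_q$ are finite. They satisfy (2.9) with $\eta=\gamma$, by (3.5). If $d_F=0$ and $q\ge2$, the inequality is strict by Lemma 5(b).

Consider a monomial of $\mathcal E_w$ in the variables $z_\alpha$, $|\alpha|>k$, whose coefficient is not identically zero. Let $z_{\alpha_{p+1}},\dots,z_{\alpha_{p'}}$ be those of its factors whose order exceeds $s$, listed with multiplicity. There may be none. The extended word $(\alpha_1,\dots,\alpha_{p'})$ is active, since a polynomial does not become zero when it is differentiated with respect to factors of one of its monomials.

By (4.5) and $j_0\le j_p$, the monomial and its coefficient contribute at most $C\prod_{i=p+1}^{p'}2^{j_p(|\alpha_i|-s)}$ to $\|W\|_\infty$. Summation by parts gives
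$$\begin{aligned}\sum_{i\le p}j_i(|\alpha_i|-s)+j_p\sum_{i=p+1}^{p'}(|\alpha_i|-s)&=\sum_{q<p}(j_q-j_{q+1})\sum_{i\le q}(|\alpha_i|-s)+j_p\sum_{i\le p'}(|\alpha_i|-s)\\&\le-\sum_{q<p}(j_q-j_{q+1})e_{q,F}-j_pe_{p',F}\\&\le-\sum_{q\le p}\sigma_q(j_q-j_{q+1}).\end{aligned}$$
The first inequality holds because initial segments of active words are active. There are finitely many monomials, so (2.8) holds with a constant $B$.

If $\gamma<1/2$, assertion (i) now follows from (4.6) and Theorem 1(i).

*When is $\gamma=1/2$?* A non-zero boundary term on $F$ gives
$$\gamma\le\gamma_{1,F}\le s/(2s+d-d_F)<1/2.$$
Also, $\gamma_{2,S}=2(2s-\rho)/(4s+d)$ is below $1/2$ when $s<\rho+d/4$.

Conversely, suppose that the boundary terms vanish and $s\ge\rho+d/4$. Only $S$ carries active words, and $\gamma_{1,S}\ge1/2$. In an active word on $S$ we have $\alpha_1=0$ and $|\alpha_i|\le\rho$ for $i\ge2$. Thus, for $p\ge2$,
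$$e_{p,S}\ge s+(p-1)(s-\rho)\ge s+\frac{(p-1)d}{2p}=\frac12\Big(A-\frac dp\Big).\tag{4.7}$$
So $\gamma=1/2$. If $s>\rho+d/4$, then $e_{p,S}>(A-d/p)/2$ for all $p\ge2$, and (2.9) is strict for $q\ge2$.

*The case $\gamma=1/2$.* By (4.6) and Theorem 1(ii), the difference between (3.7) and $T(f)+Z$ has conditional mean square $O(1/n)$ when $\omega=1$. It has conditional mean square $o(1/n)$ when $s>\rho+d/4$ and $\omega=\log n_2$. Here $Z$ is given by (2.10), with sample size $n_2$ and $W=\mathcal E[\hat f]$.

The function $\mathcal E$ involves only derivatives of order less than $s$, and it is uniformly continuous on compact sets. Hence the functions $\mathcal E[f]$, $f\in\mathcal F_{s,L}(K)$, are uniformly bounded and equicontinuous. By (2.2), $\|W-\mathcal E[f]\|_\infty\to0$ uniformly on $\mathcal B_n$.

By (2.1), $\zeta$ is then bounded. So $\mathbb EZ^2\le C/n$, which completes the proof of (i).

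By Lemma 1, $\zeta-\mathcal E[f]$ tends to zero uniformly outside a layer of width $C2^{-j^*}$ along $\partial S$. Therefore $\int(\zeta-\mathcal E[f])^2f\to0$ uniformly, and replacing $\zeta$ by $\mathcal E[f]$ changes $Z$ by $o(n^{-1/2})$ in $L^2(\mathbb P)$. Averaging over all $n$ observations instead of $n_2$ also changes it by $o(n^{-1/2})$, since $n_1/n\to0$. This proves (3.8). ∎

*Justification of Comment (2).* On the torus there is no face of dimension zero, so Lemma 5 is not needed. The argument then uses the $N_{p,S}$ only as upper bounds on the weights of active words. By (3.3), we may replace them by $0$ for $p=1$ and by $pk$ for $p\ge2$. This replaces $\rho$ by $2k$. It replaces $\gamma$ by $\min\{1/2,4(s-k)/(4s+d)\}$, because $p^2/(pA-d)$ increases for $p\ge2$.

With this exponent, $P\le3$, and $P\le2$ if $k=0$ and $s>d/4$. Taylor's formula needs $P+1$ derivatives of $\phi$, and (3.4) needs $k+P$. The extended words involve further differentiation only in the polynomial variables. So $\phi\in C^{k+3}$ suffices.

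### 4.3. Proof of Theorem 2: lower bound

If $\gamma=1/2$, take $g$ and $h$ from A2(b). The $n$-fold products of the densities $g$ and $g+an^{-1/2}h$ have Kullback–Leibler divergence $O(a^2)$. The two values of $T$ differ by at least $can^{-1/2}$. For small fixed $a$, the two-point argument proves (ii).

Assume now that $\gamma<1/2$, and let $(p,F)$ be critical. Then $(p,F)\ne(1,S)$. Take $(x_0,z)$ and $\Lambda$ from Lemma 5.

*The base density.* By A2(a), some element of $\mathcal G$ has the required $k$-jet at $x_0$. Add to it $\pi(x)\chi((x-x_0)/\delta)$, where $\chi$ is a cut-off equal to $1$ near $0$, and $\pi$ is a polynomial with zero $k$-jet at $x_0$ which corrects the derivatives of orders $k+1,\dots,2k$. This correction is $O(\delta)$ in $C^k$. Restore the total mass with a small multiple of a fixed bump supported away from $x_0$. For small $\delta$ we obtain $g\in\mathcal G$ with $J^{2k}g(x_0)=(x_0,z)$. Let $K_0\subset\Omega$ be a compact neighbourhood of $J^kg(S)$.

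*The perturbations.* By polarization, there is $\psi$ with $\Lambda[\psi,\dots,\psi]\ne0$. We modify it so that the perturbations have integral zero.

If $F=S$, then $p\ge2$. Replace $\psi$ by $2\psi-\psi(\cdot-y_1)-\psi(\cdot-y_2)$, where the three translates have disjoint supports. By (4.4), this multiplies $\Lambda[\psi,\dots,\psi]$ by $2^p+2(-1)^p\ne0$. Put $u_x=\psi^{x,\varepsilon}$.

If $F\ne S$, take $\psi_0$ with integral $1$, supported in the interior of the tangent cone of $S$ at $x_0$. For $x\in F$ close to $x_0$ and small $\varepsilon$, the support of $\psi_0^{x,\varepsilon}$ lies in $S$. Put $u_x=(\psi-\lambda\psi_0)^{x,\varepsilon}$, where $\lambda=\lambda(x,\varepsilon)$ is chosen so that $\int_Su_x=0$. Then $|\lambda|\le\int|\psi|$. Since $\psi_0$ vanishes near $Y$, it does not affect (4.4).

In both cases, by (4.3) and multilinearity, there is a neighbourhood of $x_0$ in $F$ on which, for small $\varepsilon$ and with a fixed sign,
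$$\pm T^{(p)}(g)[u_x,\dots,u_x]\ge c\,\varepsilon^{e_{p,F}+d_F}.\tag{4.8}$$
For every fixed $q$, (3.4) also gives
$$|T^{(q)}(g)[u_x,\dots,u_x]|\le C\max_{G\supset F}\varepsilon^{e_{q,G}+d_G}.\tag{4.9}$$
By (4.2), the right-hand side of (4.9) is always $O(\varepsilon^{\gamma A+d_F/2})$. For $q>p$, it is $o(\varepsilon^{e_{p,F}+d_F})$. The latter follows from (4.2) when $d_G>0$, and from Lemma 5(b) when $d_G=0$.

Choose $\varepsilon=n^{-1/(A-d_F/p)}$, so that
$$\varepsilon^{e_{p,F}}=n^{-\gamma},\qquad n\varepsilon^A=\varepsilon^{d_F/p}\le1.$$
In the above neighbourhood, choose $M\asymp\varepsilon^{-d_F}$ points such that the corresponding functions $u_1,\dots,u_M$ are supported in disjoint balls $B_1,\dots,B_M$. For $a\le1$ and $t\in[0,a]^M$, let
$$f_t=g+\sum_{i=1}^Mt_iu_i.$$
Then $\|f_t-g\|_s\le C$ and $\|f_t-g\|_{C^k}\le C\varepsilon^{s-k}$. So all $f_t$ belong to $\mathcal F_{s,L_0}(K_0)$, for a fixed $L_0$ and large $n$.

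*The priors.* If $p=1$, let $\mu_0=\delta_0$ and $\mu_1=\delta_a$ be point masses. If $p\ge2$, let
$$\mu_\iota=\tfrac12\delta_0+2^{-p}\sum_{l\equiv\iota\ (\mathrm{mod}\ 2)}\binom pl\delta_{al/p},\qquad\iota=0,1.$$
In each case $\mu_1-\mu_0$ is a multiple of a $p$th finite difference. Hence $D_r=\int t^r\,d(\mu_1-\mu_0)$ vanishes for $r<p$, while $|D_p|=ca^p$ and $|D_r|\le a^r$. Draw the $t_i$ independently from $\mu_\iota$, and let $\mathbb P_\iota$ be the resulting law of the sample.

*Separation of the functional.* The supports are disjoint, so $T(f_t)=T(g)+\sum_i\tau_i(t_i)$, where, for any fixed $q_0$,
$$\tau_i(t)=T(g+tu_i)-T(g)=\sum_{q=1}^{q_0}\frac{t^q}{q!}T^{(q)}(g)[u_i,\dots,u_i]+O(\varepsilon^{(q_0+1)(s-k)}).$$
Take $q_0\ge p$ with $(q_0+1)(s-k)>\gamma A+d$. In the difference of the two prior means, the terms with $q<p$ cancel. The terms with $q>p$ and the remainder are negligible compared with (4.8). The two prior means of $T(f_t)$ thus differ by
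$$\Delta_n\ge ca^pM\varepsilon^{e_{p,F}+d_F}\ge c'a^pn^{-\gamma}.$$
If $p=1$, the prior variances of $T(f_t)$ are zero. If $p\ge2$, then $d_F>0$ by Lemma 5(b), and the variances are at most
$$CM\varepsilon^{2\gamma A+d_F}\le Cn^{-2\gamma}\varepsilon^{2\gamma d_F/p}=o(n^{-2\gamma}).$$

*Closeness of the mixtures.* Record for each observation which ball, if any, contains it. Since $\int_Su_i=0$, the law of these labels does not depend on $t$. Given the labels, the groups of observations in different balls are independent under both mixtures. The observations outside the balls have the same law under both.

Let $\pi_i=\int_{B_i\cap S}g$, let $G_i$ be the law with density $g/\pi_i$ on $B_i\cap S$, and put $v_i=u_i/g$. If $B_i$ contains $\nu_i$ observations, their conditional density with respect to $G_i^{\otimes\nu_i}$ is
$$\ell_{i,\iota}=\int\prod_{l=1}^{\nu_i}\big(1+tv_i(y_l)\big)\,d\mu_\iota(t).$$
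The atom of $\mu_0$ at zero gives $\ell_{i,0}\ge1/2$. Since $\int v_i\,dG_i=0$, products of the $v_i(y_l)$ over different sets of indices are orthogonal. Hence the conditional Kullback–Leibler divergence in $B_i$ is at most
$$\int\frac{(\ell_{i,1}-\ell_{i,0})^2}{\ell_{i,0}}\,dG_i^{\otimes\nu_i}\le2\sum_{r\ge p}\binom{\nu_i}rD_r^2\Big(\int v_i^2\,dG_i\Big)^r.$$
Now $\mathbb E\binom{\nu_i}r\le(n\pi_i)^r/r!$ and $\pi_i\int v_i^2\,dG_i=\int_Su_i^2/g\le C\varepsilon^A$. Therefore
$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le2M\sum_{r\ge p}\frac{(Ca^2\varepsilon^{d_F/p})^r}{r!}\le C'a^{2p}.$$
Fix $a$ so small that, by Pinsker's inequality, the total variation distance is at most $1/2$.

*Conclusion.* Given an estimator $\tilde T_n$, consider the test which selects the prior mean closer to $\tilde T_n$. Under one of the two priors it errs with probability at least $1/4$. By Chebyshev's inequality, $T(f_t)$ lies within $\Delta_n/4$ of its prior mean with probability $1-o(1)$. So, under that prior, $|\tilde T_n-T(f_t)|\ge\Delta_n/4$ with probability at least $1/4-o(1)$. This proves (ii). ∎

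### 4.4. Proofs of the corollaries

*Corollary 1.* Put $t=s-k$ and $m=d-d_F$. For $p\ge2$, (3.6) gives
$$\gamma_{p,F}\ge\frac{p^2t+pm}{pA-d+m}\ge\min\Big\{\frac{p^2t}{pA-d},\,p\Big\}\ge\min\Big\{\frac{4t}{4s+d},\,2\Big\}.$$
For $p=1$ and $m\ge1$, it gives
$$\gamma_{1,F}\ge\frac{t+m}{2s+m}\ge\frac{t+1}{2s+1}.$$
The last number is below $1/2$, and $\gamma_{1,S}\ge1/2$. This proves the inequality.

For the equality, note that $\sum_{|\alpha|=2k}\nu^\alpha\partial_{z_\alpha}\mathcal E=(-1)^kQ$. So $Q\ne0$ implies $N_{2,S}=2k$. On the face in question,
$$\mathcal E_{F,k-1}=\pm\sum_{|\alpha|=k}\nu^\alpha\partial_{z_\alpha}\phi.$$
Applying $\sum_{|\alpha'|=k}\nu^{\alpha'}\partial_{z_{\alpha'}}$ to this function gives $\pm Q$, so it is not identically zero. Hence $N_{1,F}=k-1$, and both bounds are attained. ∎

*Corollary 2.* By Lemma 5(b), an endpoint can be critical only with $p=1$. This accounts for the last term of the formula. It remains to show that $\gamma_{p,S}\ge\gamma_{2,S}$ for $p\ge2$. This is trivial if $\rho=-\infty$, so let $\rho\ge0$.

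Work on a box contained in $\Omega$. If an integrand of order $r\ge1$ is affine in $z_r$ there, subtract the total derivative of a $z_{r-1}$-primitive of the coefficient of $z_r$. This lowers the order and leaves $\mathcal E$ unchanged. Repeating the step, we reach an integrand of order $r$ for which either $r=0$ or the second derivative in $z_r$ is not identically zero. In both cases $2r\le\rho$.

Applying (3.6) on each box gives $N_{p,S}\le p\rho/2$. Hence
$$\gamma_{p,S}\ge\frac{p^2(s-\rho/2)}{pA-1}\ge\gamma_{2,S}.\qquad∎$$

*Corollary 3.* The rows of the cofactor matrix of a Hessian are divergence-free. Therefore
$$\mathcal E(J^4g)=\det D^2g+\sum_{i,j}\partial_i\partial_j\big(g\operatorname{cof}_{ij}D^2g\big)=(d+1)\det D^2g.$$
This is a polynomial of degree $d$ in the second derivatives. So $N_{p,S}=2(p-1)$ for $p\le d+1$, and no longer word is active. The formula for $\gamma$ follows. Assumption A2(b) holds with $g=1+\delta\sum_i\cos2\pi x_i$ for small $\delta>0$, since $\det D^2g$ is then not constant.

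The minimizers are zeros of the strictly convex function
$$p\mapsto p(s-2)+2-\gamma(A-d/p),$$
which is non-negative on $\{1,\dots,d+1\}$. So there are at most two minimizers, and if there are two they are consecutive. For $s$ close to $2$ the unique minimizer is $d+1$, and for large $s$ it is $1$.

Fix $1<p<d+1$. The values of $s$ with a minimizer below $p$, and those with a minimizer above $p$, form two disjoint, non-empty, relatively closed subsets of $(2,\infty)$. By connectedness, their complement is a non-empty open set. On it, $p$ is the only minimizer. ∎

## Appendix

### Proof of Lemma 1

Take a smooth function $\kappa$, supported in the ball of radius $1/4$, such that $\int\kappa\pi=\pi(0)$ for all polynomials $\pi$ of degree less than $s$. On the torus, let $\Pi_j(x,y)$ be the periodization of $2^{jd}\kappa(2^j(x-y))$.

Otherwise, take $\chi\in C_c^\infty(\mathbb R^d)$ with $\sum_{m\in\mathbb Z^d}\chi(\cdot-m)=1$, and put
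$$\Pi_j(x,y)=\sum_m\chi(2^jx-m)K_{j,m}(x,y).$$
The sum is over those $m$ for which $\chi(2^j\cdot-m)$ does not vanish identically on $S$.

Let $C_0$ be a large constant. If $\operatorname{dist}(2^{-j}m,\partial S)>C_02^{-j}$, let $K_{j,m}(x,y)=2^{jd}\kappa(2^j(x-y))$. If not, choose a ball $B\subset S$ of radius $c2^{-j}$ within distance $C2^{-j}$ of $2^{-j}m$, and let
$$K_{j,m}(x,y)=\mathbf 1_B(y)\sum_i\varphi_i(x)\varphi_i(y),$$
where $(\varphi_i)$ is an $L^2(B)$-orthonormal basis of the polynomials of degree less than $s$.

Scaling gives (2.1), in fact for all $x\in\mathbb R^d$. Away from $\partial S$ the kernel is the convolution kernel, so its integral in $x$ is $1$. Finally, $\Pi_j$ reproduces polynomials of degree less than $s$ (locally, on the torus). Subtract from $f$ its Taylor polynomial of degree $\ell$ at $x$. The remainder at $y$ is at most $C|y-x|^s$, and (2.1) yields (2.2). ∎

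### Proof of Lemma 2

Fix $x$ and $\alpha$. By (2.1), the variables $\partial^\alpha_x\Pi_{j_0}(x,X_l)$ are bounded by $C2^{j_0(d+|\alpha|)}$ and have variance at most $C2^{j_0(d+2|\alpha|)}$. Bernstein's inequality gives
$$\mathbb P\Big(|\partial^\alpha(\hat f-\Pi_{j_0}f)(x)|>\tfrac122^{j_0(|\alpha|-s)}\Big)\le2\exp(-cn_12^{-Aj_0})\le2e^{-c'\log^2n}.$$
By (2.1) again, the function $\partial^\alpha(\hat f-\Pi_{j_0}f)$ has a Lipschitz constant bounded by a power of $n$. A union bound over a net of polynomial size completes the proof. ∎

### The information bound

Assume that the boundary terms vanish and that $s>\rho+d/4$. Let $f\in\mathcal F_{s,L}(K)$ satisfy $\|f\|_s<L$, with $J^kf(S)$ in the relative interior of $K$. Applying (3.2) to $\Pi_jf$ and letting $j\to\infty$ gives $T'(f)[h]=\int_S\mathcal E[f]h$ for smooth $h$. By continuity, this holds for all $h\in C^k(S)$.

For smooth $\xi$ with $\int\xi f=0$, the densities $f(1+t\xi)$ lie in the model for small $|t|$. This path has score $\xi$, and the derivative of $T$ along it is $\int\mathcal E[f]\xi f$. These scores form a dense linear subspace of the centred functions in $L^2(f)$. The efficient influence function is therefore $\mathcal E[f]-\int\mathcal E[f]f$, and the information bound is its variance $V(f)$ (van der Vaart 1998, Section 25.3). By (3.8), $\hat T_n$ is asymptotically linear with this influence function, so it is efficient.
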